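# Certified Data Removal from the Last Layer Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap way to remove data from a neural network is to train its hidden layers with differential privacy, freeze them, and update only the linear head. How much of the privacy noise can the head repair? We answer this, over all feature extractors, for a single-neuron teacher with Gaussian inputs. With $n$ samples in dimension $d$, supporting $T$ removals adds $r^2$ to the risk of a fully private network, where $r=dT/(n\epsilon)$. For ReLU, a head on $d+1$ features lowers this to $r^3$, and no polynomial width does better. For smooth activations, the exponent rises by two each time the width passes $d^j/j!$. We also show that differential privacy is the wrong requirement for the frozen layers. At constant $\epsilon$, the best extractor has $r=(d\sqrt T+T\sqrt d)/n$, which allows up to $\sqrt d$ times as many removals. These rates are tight up to logarithmic factors.

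## 1 Introduction

Guo et al. (2020) developed certified removal for linear models. To reach deep networks trained on private data, they placed a removable linear head on a differentially private (DP) feature extractor (their Theorem 5). On SVHN, this raised the accuracy of a fully private network from 22.7% to 71.2%, which they attributed to the head partly correcting the noisy features. Their theorem certifies the construction but does not bound its accuracy.

How much can a head correct? More generally, how many removals can a network support if removal may touch only its last layer? The extractor has considerable freedom here. It may be deep and wide, and it may output many features that together hedge against its own noise. A lower bound for private estimation therefore does not settle the question.

We determine the answer for data generated by one neuron. It separates into two parts. The certificate sets a *radius* within which the extractor can locate the neuron. The width sets the *order* of the Taylor expansion by which the head can cross that radius. We prove that no architecture or training procedure improves on this.

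The optimal radius is smaller than the one DP provides. Group privacy pays for $T$ removed records that all pull in the same direction, whereas typical high-dimensional records are nearly orthogonal. We give an extractor that exploits this and whose certificate still holds for every dataset.

## 2 Head-Only Removal

A dataset $\mathcal D$ is a finite set of indexed records $(x_i,y_i)$. A learner $A$ of *width* $k$ outputs a measurable extractor $\Phi:\mathbb R^d\to\mathbb R^k$ and a head $w\in\mathbb R^k$, and predicts $w^\top\Phi(x)$. We write $X\approx_{\epsilon,\delta}Y$ if $P(X\in E)\le e^\epsilon P(Y\in E)+\delta$ for all events $E$, and the same holds with $X$ and $Y$ exchanged.

A removal mechanism $M$ is *head-only* if it leaves $\Phi$ unchanged. It is *$(T,\epsilon,\delta)$-certified* if
$$M(A(\mathcal D),\mathcal D,S)\approx_{\epsilon,\delta}A(\mathcal D\setminus S)\quad\text{for all }\mathcal D\text{ and all }S\subseteq\mathcal D\text{ with }|S|\le T.$$

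**Relationship to differential privacy.** Call an extractor *$(T,\epsilon,\delta)$-stable* if $\Phi(\mathcal D)\approx_{\epsilon,\delta}\Phi(\mathcal D\setminus S)$ for all such $\mathcal D$ and $S$. Taking marginals shows that head-only certification requires stability. Stability also suffices when the head is a function $h(\Phi,\mathcal D)$ and $M$ replaces it by $h(\Phi,\mathcal D\setminus S)$, because both sides then apply the same post-processing to $\Phi$.

DP is stability with $T=1$. For $\epsilon\le1$, group privacy makes every $(\epsilon/T,\delta/(3T))$-DP extractor $(T,\epsilon,\delta)$-stable. Dividing $\epsilon$ by $T$ is how Guo et al. support multiple removals.

**The teacher.** Certificates hold for all datasets. Accuracy is measured on $n$ independent samples from the distribution $P_\theta$ given by
$$x\sim\mathcal N(0,I_d),\qquad y=f_\theta(x)+\xi,\qquad f_\theta(x)=\varphi(\theta^\top x),$$
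with independent noise $\xi\sim\mathcal N(0,1)$ and an unknown unit vector $\theta$. The risk is
$$R(A)=\sup_\theta\mathbb E\,\|w^\top\Phi-f_\theta\|^2,$$
where functions carry the Gaussian $L^2$ norm.

The activation $\varphi$ is known, 1-Lipschitz and not affine. We expand it as $\varphi=\sum_pa_ph_p$ in orthonormal Hermite polynomials and assume $a_1\ne0$. ReLU, tanh and softplus all qualify. Throughout, $n\ge d\ge2$, $1\le T\le n$ and $0<\epsilon\le1$. Algorithms may be tuned in advance to these parameters.

If the whole network may be updated, risk $O(d/n)$ and exact removal are both easy: maintain $\sum_iy_ix_i$. Any further risk is the price of freezing the extractor.

**What the head cannot correct.** Our rates are expressed through
$$\Omega_j(r)=\sum_{p>j}a_p^2\min(1,pr^2)^{j+1}.$$
This function is nondecreasing in $r$ and constant for $r\ge1$. Since $\sum_p pa_p^2=\mathbb E\,\varphi'^2\le1$, it satisfies
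$$\Omega_j(r)\le r^2,\qquad \Omega_j(tr)\le t^{2j+2}\,\Omega_j(r)\quad\text{for }t\ge1.\tag{1}$$
Two radii will appear:
$$r_{\rm DP}=\frac{dT}{n\epsilon},\qquad r_*=\frac{d\sqrt T+T\sqrt d}{n\epsilon}.$$

## 3 Removal Mechanisms and Their Limits

We first bound what any head-only mechanism can achieve, and then attain the bound. Proofs are in the appendix.

### 3.1 Arbitrary Extractors

**Theorem 1.** *Fix an integer $j\ge0$ and $\eta\in(0,1)$. There are $c>0$ and $d_0$, depending only on $\varphi,j,\eta$, with the following property. If $d\ge d_0$ and $A$ has width $k\le(1-\eta)\,d^{j+1}/(j+1)!$, then*
$$R(A)\ge c\left(\frac dn+\Omega_j(r)\right)$$
*in each of these cases:*

*(i) the extractor is $(\epsilon/T,\delta_0)$-DP with $\delta_0\le(\epsilon/T)^4/d^2$, and $r=r_{\rm DP}$;*

*(ii) $A$ has a head-only $(T,\epsilon,\delta)$-certified mechanism with $\delta\le\epsilon^4/d^2$, and $r=r_*$;*

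*(iii) $A$ has such a mechanism with $\delta=0$, and $r=r_{\rm DP}$.*

The term $\Omega_j(r)$ bounds the squared distance from $f_\theta$ to the span of the features, so it remains even if the head is told $\theta$. The theorem also applies to every larger class of teachers that contains the single neurons.

The proof shows that a stable extractor carries little information about where $\theta$ lies at scale $r$. The posterior is then spread so widely that its tensor powers of order $j+1$ escape every $k$-dimensional subspace.

For ReLU, even superpolynomial width has limited value.

**Corollary 1.** *Let $\varphi$ be ReLU. There are absolute constants $c>0$ and $d_0$ such that, for $d\ge d_0$ and $2\le k\le e^{c\sqrt d}$, each case of Theorem 1 gives $R(A)\ge c\min(1,r)^3/(\log k)^{11}$.*

### 3.2 An Optimal Mechanism

**Features.** Let $H_p(x)$ be the normalized Hermite tensor. The map $U\mapsto\langle U,H_p\rangle$ is an isometry from symmetric $p$-tensors onto the degree-$p$ Hermite space, and it sends $\theta^{\otimes p}$ to $h_p(\theta^\top x)$ for unit $\theta$. Given a radius $\bar r$, define
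$$F(\vartheta;x)=\sum_{p\le\max(j,\,\bar r^{-2})}a_p\langle\vartheta^{\otimes p},H_p(x)\rangle,\qquad\vartheta\in\mathbb R^d.$$
The extractor stores a stable estimate $\theta_0$ of $\theta$. Its $\binom{d+j}{j}$ features are the partial derivatives of $F$ in $\vartheta$, of order at most $j$, at $\theta_0$.

**A stable estimate.** Put $v_i=y_ix_i/a_1$, so that $\mathbb Ev_i=\theta$. Write $\operatorname{dir}(v)=v/\|v\|$, with $\operatorname{dir}(0)=e_1$. Set
$$t_0=\frac{2T}\epsilon\log\frac{n^{2j+2}}\delta,\qquad t=4t_0+3T.$$
For a threshold $\Delta$, call a dataset *good* if $\|\sum_{i\in S}v_i\|\le\Delta$ for every subset $S$ of at most $t$ records. Let $G(\mathcal D)$ be a largest good subset, and let the *defect* be $\operatorname{def}(\mathcal D)=|\mathcal D\setminus G(\mathcal D)|$.

Typical data are good with $\Delta$ of order $\sqrt{td}+t$, up to logarithms. Group privacy in effect uses $t\sqrt d$.

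> **Algorithm 1: Training and head-only removal**
>
> 1. If $\operatorname{def}(\mathcal D)+\mathrm{Lap}(2T/\epsilon)>t_0$, set $\theta_0=e_1$.
> 2. Otherwise set $\theta_0=\operatorname{dir}\big(\sum_{i\in G(\mathcal D)}v_i+b\big)$, where $b\sim\mathcal N(0,\sigma^2I)$ and $\sigma=8\Delta\sqrt{\log(2/\delta)}/\epsilon$.
> 3. Freeze the features $\Phi_\alpha(x)=\partial^\alpha_\vartheta F(\theta_0;x)$, for multi-indices $|\alpha|\le j$.
> 4. Store $V=\sum_{i\in\mathcal D}v_i$.
> 5. Set $\hat\theta=\operatorname{dir}(V)$ and $w_\alpha=(\hat\theta-\theta_0)^\alpha/\alpha!$.
>
> **To remove $S$:** subtract $\sum_{i\in S}v_i$ from $V$ and repeat line 5.

For fixed $j$, removal takes $O(d|S|+k)$ time and reads no retained record.

**Theorem 2.** *Fix $j\ge0$, let $0<\delta<1/2$, and put $L=\log(n/\delta)$. At width $\binom{d+j}{j}$ there are learners with head-only $(T,\epsilon,\delta)$-certified mechanisms and*
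$$R(A)\le C\left(\frac dn+\Omega_j(r)\right),$$
*where $C$ depends only on $\varphi$ and $j$, for each of these radii:*

*(i) $r=\sqrt L\,r_{\rm DP}$, with an $(\epsilon/T,\delta/(3T))$-DP extractor;*

*(ii) $r=L^3r_*/\epsilon$, with Algorithm 1;*

*(iii) $r=L^3(d\sqrt T+Td^{3/4})/(n\epsilon^2)$, with a variant that computes $\theta_0$ in polynomial time.*

Part (i) matches Theorem 1(i) up to logarithms for every $\epsilon$. Part (ii) matches Theorem 1(ii) up to logarithms for constant $\epsilon$, and so does part (iii) when $T\le\sqrt d$. Since $\binom{d+j}{j}=(1+o(1))\,d^j/j!$, the widths at which the rate changes are determined with their leading constants.

### 3.3 Practical Considerations

**Least-squares heads.** Line 5 uses the form of the teacher. One can instead fit the head by least squares, for which the Newton update of Guo et al. is exact.

**Corollary 2.** *Train any extractor of Theorem 2 on the odd-indexed records. Fit a minimum-norm least-squares head on the even-indexed records, and clip predictions at $\pm(|\varphi(0)|+\sqrt{6\log n})$. Downdating the normal equations is $(T,\epsilon,\delta)$-certified, and the clipped predictor has risk*
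$$O\!\left(\Omega_j(r)+\frac{d+k\log^2n}{n}\right).$$

At $j=1$, which is all that ReLU can use, this loses only logarithmic factors.

**Multiple removals.** Requests may arrive one at a time. The state depends only on the initial extractor and the set removed so far, so each of the first $T$ updated models is certified. If $T\le n/2$ and the removed indices do not depend on the sample, the proof of Theorem 2 also bounds the risk after removal.

## 4 Removal Budgets

We now evaluate the rates for $r\le1$.

- A Lipschitz, non-affine $\varphi$ has infinitely many nonzero Hermite coefficients, so $\Omega_j(r)\gtrsim r^{2j+2}$. With (1), this gives $\Omega_0(r)\asymp r^2$.
- If $\varphi$ has $j+1$ square-integrable derivatives, then $\sum_p p^{j+1}a_p^2<\infty$, so $\Omega_j(r)\asymp r^{2j+2}$.
- For ReLU, $a_p^2=((p-3)!!)^2/(2\pi\,p!)\asymp p^{-5/2}$ for even $p\ge2$, and $a_p=0$ for odd $p\ge3$. Splitting the sum at $p=r^{-2}$ gives $\Omega_j(r)\asymp r^3$ for every fixed $j\ge1$.

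Take $\epsilon=1$ and $\delta=n^{-5}$, and ignore logarithms. The *budget* is the largest $T$ at which the risk remains of order $d/n$. Theorems 1 and 2 give the following budgets for DP extractors.

| Activation | Width | Optimal risk | Budget $T_{\rm DP}$ |
|---|---|---|---|
| any | $1\le k\le(1-\eta)d$ | $d/n+r^2$ | $(n/d)^{1/2}$ |
| ReLU | $d+1\le k\le d^{O(1)}$ | $d/n+r^3$ | $(n/d)^{2/3}$ |
| tanh, softplus | $\binom{d+j}{j}\le k\le(1-\eta)\frac{d^{j+1}}{(j+1)!}$ | $d/n+r^{2j+2}$ | $(n/d)^{\frac{2j+1}{2j+2}}$ |

A fully private network belongs to the first row, since its output can be regarded as one feature. Replacing $r_{\rm DP}$ by $r_*$ shows that, in every row, the optimal budget over all head-only mechanisms is
$$T_*=\min\big(T_{\rm DP}^2,\ \sqrt d\;T_{\rm DP}\big).$$

For example, consider ReLU with $n=d^2$. A fully private network supports $d^{1/2}$ removals. The best DP extractor of polynomial width with a removable head supports $d^{2/3}$. Our polynomial-time variant supports $d^{11/12}$, and the optimum is $d^{7/6}$.

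## 5 Related Work

**Removal.** The closest work is Theorem 5 of Guo et al. (2020). We know of no earlier characterization of the accuracy available to that construction. Sekhari et al. (2021) introduced deletion capacity. Huang and Canonne (2023) showed that group privacy attains the optimal worst-case capacity for convex losses without side information. Our improvement is compatible with theirs because we measure accuracy on Gaussian inputs. Regehr et al. (2026) give near-optimal rates for strongly convex losses when the mechanism may change the whole model.

Golatkar et al. (2021) remove data from a network linearized around weights trained on non-removable data. Higher-order expansions of networks appear in Bai and Lee (2020). Removal by subtracting from a sum appears in Cao and Yang (2015).

**Limits of linear heads.** Yehudai and Shamir (2019), Kamath et al. (2020) and Ghorbani et al. (2021) prove lower bounds for features chosen independently of the target. The last of these exhibits a staircase in the width, which corresponds to $r=1$ here. Theorem 1 covers features learned from labelled data. Tramèr and Boneh (2021) document the weakness of privately learned features empirically.

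**Techniques.** Lemma 2 adapts the score attack of Cai et al. (2023), which descends from fingerprinting (Bun et al., 2014), and the coupling method of Acharya et al. (2021). The term $d\sqrt T$ has the form familiar from user-level privacy (Levy et al., 2021). For bounding mutual information by Fisher information through a log-Sobolev inequality, see Aras et al. (2019). The monotonicity step in Lemma 1 is the Schur-product majorization of Bapat and Sunder (1985).

Algorithm 1 uses propose-test-release (Dwork and Lei, 2009) with a projection onto good datasets, as in Brown et al. (2021). Goodness is a form of resilience (Steinhardt et al., 2018), and our pairwise test resembles FriendlyCore (Tsfadia et al., 2022).

## 6 Conclusion

A linear head raises the error of a frozen extractor to a power set by the width and the smoothness of the activation. Requiring stability in place of DP lowers that error further, to its optimal value. Four questions remain.

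1. Our bounds on the optimal radius differ by logarithms and a factor of at most $1/\epsilon$. Which is right for small $\epsilon$?
2. For $T>\sqrt d$, our optimal extractor uses exhaustive search. Can polynomial time suffice?
3. Our upper bounds concern one neuron with Gaussian inputs. What are the rates for deeper teachers?
4. Our certificate covers all network parameters. Does certifying only the predictions allow larger budgets?

## References

- Acharya, Sun, Zhang (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
- Aras, Lee, Pananjady, Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- Bai, Lee (2020). Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bapat, Sunder (1985). On majorization and Schur products. *Linear Algebra Appl.*
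- Brown, Gaboardi, Smith, Ullman, Zakynthinou (2021). Covariance-aware private mean estimation without private covariance estimation. *NeurIPS*.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cai, Wang, Zhang (2023). Score attack: A lower bound technique for optimal differentially private learning. Preprint.
- Cao, Yang (2015). Towards making systems forget with machine unlearning. *IEEE S&P*.
- Dwork, Lei (2009). Differential privacy and robust statistics. *STOC*.
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- Ghorbani, Mei, Misiakiewicz, Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- Golatkar, Achille, Ravichandran, Polito, Soatto (2021). Mixed-privacy forgetting in deep networks. *CVPR*.
- Guo, Goldstein, Hannun, van der Maaten (2020). Certified data removal from machine learning models. *ICML*.
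- Györfi, Kohler, Krzyżak, Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Huang, Canonne (2023). Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886.
- Kamath, Montasser, Srebro (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.
- Levy et al. (2021). Learning with user-level privacy. *NeurIPS*.
- Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*.
- Regehr, Kamath, Lowy (2026). Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.
- Sekhari, Acharya, Kamath, Suresh (2021). Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*.
- Steinhardt, Charikar, Valiant (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Tramèr, Boneh (2021). Differentially private learning needs better features (or much more data). *ICLR*.
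- Tsfadia, Cohen, Kaplan, Mansour, Stemmer (2022). FriendlyCore: Practical differentially private aggregation. *ICML*.
- Yehudai, Shamir (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.

## A Appendix

### A.1 Lower Bounds

Extractors are assumed to be measurably parametrized by a standard Borel space. Put $m=d-1$. For $\rho\in(0,1]$ and a unit vector $u\in\mathbb R^m$, let
$$\theta(u)=\big(\sqrt{1-\rho^2},\ \rho u\big).$$
We draw $u$ from a prior $\nu$ that is uniform either on the unit sphere or on the cube $\{\pm m^{-1/2}\}^m$.

We use two standard facts.

- On the sphere, every probability measure $\mu=h\nu$ satisfies the log-Sobolev inequality $\mathrm{KL}(\mu\|\nu)\le\frac1{2(m-1)}\int\|\nabla h\|^2/h\,d\nu$ and the transport inequality $W_2(\mu,\nu)^2\le2\,\mathrm{KL}(\mu\|\nu)/(m-1)$ (Bakry et al., 2014).
- On the cube, $\mu$ and $\nu$ have a coupling with expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(\mu\|\nu)/2}$ (Marton, 1986).

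Both sets have Euclidean diameter 2, so in either case the Euclidean Wasserstein distance satisfies
$$W_1(\mu,\nu)\le2\big(\mathrm{KL}(\mu\|\nu)/m\big)^{1/4}.\tag{2}$$

**Lemma 1.** *Let $\Phi$ be a random extractor of width $k$ with mutual information $I(u;\Phi)\le\kappa m$. For $1\le q\le m$, put $B_q(\rho)=\sum_pa_p^2\,P(\mathrm{Bin}(p,\rho^2)\ge q)$. Then*
$$\mathbb E\inf_w\|w^\top\Phi-f_{\theta(u)}\|^2\ge B_q(\rho)\left[1-\left(\sqrt{\frac{k\,q!}{m^q}}+\frac{2q}{\sqrt m}\right)^2-4\sqrt q\,\kappa^{1/4}\right].$$

*Proof.* Condition on $\Phi$ and let $\mu$ be the posterior of $u$. Consider a bounded family $(F_u)$ in a Hilbert space, and let $K$ be the operator on $L^2(\mu)$ with kernel $\langle F_u,F_{u'}\rangle$. The singular value decomposition and Ky Fan's principle give
$$\mathcal E(K):=\inf_{\dim U\le k}\mathbb E_\mu\operatorname{dist}(F_u,U)^2=\inf_{0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le k}\operatorname{tr}\big((I-\Pi)K\big).$$
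Thus $\mathcal E$ is nonnegative, positively homogeneous and superadditive.

*Reduction to one tensor power.* Let $K_i$ have kernel $(u^\top u')^i$, and let $M_a$ be multiplication by the coordinate $u_a$. Then $K_i=\sum_aM_aK_{i-1}M_a$ and $\sum_aM_a^2=I$. If $\Pi$ is feasible above, so is $\Pi'=\sum_aM_a\Pi M_a$, and
$$\operatorname{tr}((I-\Pi)K_i)=\operatorname{tr}((I-\Pi')K_{i-1}).$$
Hence $\mathcal E(K_i)\ge\mathcal E(K_{i-1})$.

The family $f_{\theta(u)}$ has kernel
$$\sum_pa_p^2\,(1-\rho^2+\rho^2u^\top u')^p=\sum_i(u^\top u')^i\sum_pa_p^2\,P(\mathrm{Bin}(p,\rho^2)=i).$$
The square-integrable combinations of the features form a space of dimension at most $k$. The conditional error is therefore at least
$$B_q(\rho)\,\mathcal E(K_q)=B_q(\rho)\Big(1-\sup_{\dim U\le k}\mathbb E_\mu\|P_Uu^{\otimes q}\|^2\Big),$$
where $P_U$ is the orthogonal projection onto a space $U$ of $q$-tensors.

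*The prior.* Split $u^{\otimes q}$ into entries with distinct indices and entries with a repeated index. The first part is $\sum_{|J|=q}u_JE_J$, where $u_J=\prod_{a\in J}u_a$ and the tensors $E_J$ are orthogonal with squared norm $q!$. Under either prior, the $u_J$ are orthogonal with second moments at most $m^{-q}$. The projection of this part thus has mean squared norm at most $kq!/m^q$.

The second part has mean squared norm at most $\binom q2\mathbb E\sum_au_a^4\le3q^2/(2m)$. Therefore
$$\mathbb E_\nu\|P_Uu^{\otimes q}\|^2\le\big(\sqrt{kq!/m^q}+2q/\sqrt m\big)^2.$$

*The posterior.* For unit vectors,
$$\|u^{\otimes q}-u'^{\otimes q}\|^2=2-2(u^\top u')^q\le q\|u-u'\|^2,$$
so $u\mapsto\|P_Uu^{\otimes q}\|^2$ is $2\sqrt q$-Lipschitz. By (2), replacing $\nu$ by $\mu$ adds at most $4\sqrt q\,(\mathrm{KL}(\mu\|\nu)/m)^{1/4}$, uniformly in $U$. Now average over $\Phi$, using Jensen's inequality and $\mathbb E\,\mathrm{KL}(\mu\|\nu)=I(u;\Phi)$. ∎

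**Lemma 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\kappa\le1$ and $d\ge C/\kappa$. In any case of Theorem 1, with no restriction on the width, set $\rho=c\kappa^{3/2}\min(1,r)$. Then $I(u;\Phi)\le\kappa m$ for one of the two priors.*

*Proof.* We use only stability of the extractor, so case (i) follows from case (ii) with parameters $(1,\epsilon/T,\delta_0)$. For case (ii), we use the sphere when $d\sqrt T\ge T\sqrt d$, and the cube otherwise. Let $Q_\theta$ be the law of $\Phi$ when $\mathcal D\sim P_\theta^n$.

*The sphere.* Here $\rho\le2c\kappa^{3/2}d\sqrt T/(n\epsilon)$. Fix $\theta$. The score of the sample is
$$Z=\sum_i\xi_i\,\varphi'(\theta^\top x_i)\,x_i.$$
Put $g(\Phi)=\mathbb E[Z\mid\Phi]$ and $J=\mathbb E\|g(\Phi)\|^2\le nd$.

Partition the records into at most $2n/T$ blocks of size at most $T$, and let $Z_B$ be the score of block $B$. Then
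$$J=\sum_B\mathbb E\langle g(\Phi),Z_B\rangle,\qquad\mathbb EZ_B=0,\qquad\operatorname{Cov}(Z_B)\preceq TI.$$
Given the inputs, $Z_B$ is Gaussian, so $\mathbb E\|Z_B\|^4\le3\,\mathbb E\big(\sum_{i\in B}\|x_i\|^2\big)^2\le9T^2d^2$.

Let $\pi$ be the joint law of $(\Phi,Z_B)$, and let $\pi'$ be the product of its marginals. We obtain $\pi'$ by resampling block $B$ before training. Replacing a block takes one removal and one insertion, so $\pi\approx_{2\epsilon,4\delta}\pi'$. As measures, therefore,
$$|\pi-\pi'|\le(e^{2\epsilon}-1)\pi'+\omega+\omega',$$
where $\omega=(\pi-e^{2\epsilon}\pi')_+\le\pi$ and $\omega'=(\pi'-e^{2\epsilon}\pi)_+\le\pi'$ each have mass at most $4\delta$.

Under $\pi'$, the variable $\langle g,Z_B\rangle$ has mean zero and second moment at most $TJ$. By Hölder's inequality with exponents $2,4,4$, the integral of its absolute value against $\omega$ or $\omega'$ is at most $\sqrt J\sqrt{3Td}\,(4\delta)^{1/4}$. Since $\delta\le\epsilon^4/d^2$,
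$$\mathbb E_\pi\langle g,Z_B\rangle\le\sqrt{TJ}\,\Big(e^{2\epsilon}-1+2\sqrt{3d}\,(4\delta)^{1/4}\Big)\le12\epsilon\sqrt{TJ}.$$
Summing over blocks gives $J\le(24n\epsilon)^2/T$ for every $\theta$.

Next let $\Lambda_\theta$ be the likelihood ratio of $P_\theta^n$ to the model whose labels are pure noise. It is locally Lipschitz in $\theta$, with gradient $\Lambda_\theta Z$ almost everywhere. The corresponding density of $Q_\theta$ is the conditional expectation of $\Lambda_\theta$ given $\Phi$ under the pure-noise model.

Since $\mathbb E\|Z\|$ is bounded uniformly in $\theta$, Fubini's theorem shows that this density is weakly differentiable in $u$. Its logarithmic gradient on the sphere has norm at most $\rho\|g(\Phi)\|$. Applying the log-Sobolev inequality to each posterior and averaging gives
$$I(u;\Phi)\le\frac{\rho^2(24n\epsilon)^2}{2(m-1)T}\le\kappa m$$
when $c$ is small.

*The cube.* Here $\rho\le2c\kappa^{3/2}T\sqrt d/(n\epsilon)$. Put $b=\lceil20/\kappa\rceil\le m$, and partition the coordinates of $u$ into at most $2m/b$ blocks of size at most $b$.

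Since $\varphi$ is 1-Lipschitz, $\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|/2$. If $u$ and $u'$ differ in only one block, their samples can thus be coupled to differ in at most $n\rho\sqrt{b/m}$ records in expectation.

Let $\ell=\lceil1/\epsilon\rceil\le2/\epsilon$. Two datasets differing in at most $\ell T$ records are joined by $2\ell$ applications of stability, so their outputs are $(4,\,4e^4\delta/\epsilon)$-indistinguishable. By Markov's inequality, every event $E$ satisfies
$$Q_{\theta(u)}(E)\le e^4Q_{\theta(u')}(E)+\beta,\qquad\beta=\frac{4e^4\delta}\epsilon+\frac{\epsilon n\rho}T\sqrt{\frac bm}.$$
For small $c$ and large $C$, we have $\beta\le\kappa/8$.

Fix the coordinates outside a block $B$. Let $Q$ be the output law for one setting of $u_B$, and let $\bar Q$ be the average over all settings. Then $dQ/d\bar Q\le2^b$. The event $E=\{dQ/d\bar Q>2e^4\}$ satisfies
$$Q(E)\le e^4\bar Q(E)+\beta\le Q(E)/2+\beta.$$
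Hence $Q(E)\le2\beta$ and $\mathrm{KL}(Q\|\bar Q)\le5+2\beta b$. Because the blocks are independent,
$$I(u;\Phi)\le\sum_BI(u_B;\Phi\mid u_{-B})\le m\,(10/b+4\beta)\le\kappa m.$$

*Case (iii).* Use the cube. The samples for any $u,u'$ can be coupled to differ in $N$ records with $\mathbb EN\le n\rho$. Given the two samples, the log-likelihood ratio of the outputs is at most $2\epsilon\lceil N/T\rceil$. Joint convexity of KL gives
$$I(u;\Phi)\le\max_{u,u'}\mathrm{KL}(Q_{\theta(u)}\|Q_{\theta(u')})\le2\epsilon\,(n\rho/T+1)\le2c\kappa d+2\le\kappa m.\qquad∎$$

**Proof of Theorem 1.** Take $q=j+1$ and choose $\kappa$ with $4\sqrt q\,\kappa^{1/4}=\eta/4$. For large $d$, the bracket in Lemma 1 is at least $\eta/2$. Lemma 2 then gives $R(A)\ge\eta B_q(\rho)/2$.

For $p\ge q$, put $z=\min(\rho^2,1/(2p))$. Then
$$P(\mathrm{Bin}(p,\rho^2)\ge q)\ge\binom pq z^q(1-z)^p\ge\tfrac12(2q)^{-q}\min(1,p\rho^2)^q.$$
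With (1), this gives $B_q(\rho)\gtrsim\Omega_j(\rho)\gtrsim\Omega_j(r)$.

The term $d/n$ is the usual statistical bound. Use the cube with $\rho^2=m/(4n)$. The sample laws at adjacent vertices have KL divergence at most $1/2$, so by Assouad's lemma every estimator of $\theta$ has worst-case mean squared error $\gtrsim\rho^2$. The degree-one part of $f_\theta$ is $a_1\theta^\top x$. Projecting the predictor onto degree one therefore gives $R(A)\gtrsim a_1^2\,d/n$. ∎

**Proof of Corollary 1.** Take $q=\lceil\log(16k)\rceil$ and $\kappa=16^{-4}q^{-2}$. For small $c$ and large $d$, we have
$$kq!/m^q\le ke^{-q}\le\tfrac1{16},\qquad 2q/\sqrt m\le\tfrac14,$$
and the hypothesis $d\ge C/\kappa$ of Lemma 2 holds. The bracket in Lemma 1 is then at least $1/2$, with $\rho\asymp q^{-3}\min(1,r)$.

A binomial variable with mean at least the integer $q$ is at least $q$ with probability at least $1/2$. Hence
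$$B_q(\rho)\ge\tfrac12\sum_{p\ge q/\rho^2}a_p^2\gtrsim\rho^3q^{-3/2}\gtrsim\min(1,r)^3\,q^{-21/2}.\qquad∎$$

### A.2 Upper Bounds

In this section, constants $C$ depend only on $\varphi$ and $j$.

**Lemma 3.** *For any unit vectors $\theta_0$ and $\hat\theta$, the features and head in lines 3 and 5 of Algorithm 1 satisfy*
$$\|w^\top\Phi-f_{\hat\theta}\|^2\le C\left(1+\|\hat\theta-\theta_0\|/\bar r\right)^{4j+4}\Omega_j(\bar r).$$

*Proof.* Errors in different Hermite degrees are orthogonal. Degrees $p\le j$ are reproduced exactly. Each degree $p>\max(j,\bar r^{-2})$ contributes $a_p^2$, which is its term in $\Omega_j(\bar r)$.

Now let $j<p\le\bar r^{-2}$. Put $u=\hat\theta-\theta_0$ and $s=p\|u\|^2$, and assume $s>0$, as otherwise there is no error. Expand
$$(\theta_0+zu)^{\otimes p}=\sum_iU_iz^i.$$
The contribution of degree $p$ is $a_p^2\,\|\sum_{i>j}U_i\|^2$.

Both endpoints are unit vectors, so $\theta_0^\top u=-\|u\|^2/2$. For complex $z$, it follows that
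$$\|(\theta_0+zu)^{\otimes p}\|\le\exp\big(s(|z|+|z|^2)/2\big).$$

- If $s\le1/4$, Cauchy's estimate on $|z|=s^{-1/2}$ gives $\|U_i\|\le e\,s^{i/2}$. The remainder has norm at most $2e\,s^{(j+1)/2}$.
- If $s>1/4$, the estimate on $|z|=1/(4s)$ gives $\|U_i\|\le e(4s)^i$. The remainder equals $\hat\theta^{\otimes p}-\sum_{i\le j}U_i$, so its norm is at most $Cs^{j+1}$.

In both cases, since $p\bar r^2\le1$, the squared norm is at most
$$C(s^{j+1}+s^{2j+2})\le2C\,(p\bar r^2)^{j+1}(1+\|u\|/\bar r)^{4j+4}.$$
Summing over $p$ proves the lemma. ∎

**Proof of Theorem 2.** Set $\bar r=r+\sqrt{d/n}$ and $P=4j+4$. We have $\mathbb E\|v_i\|^P\le Cd^{P/2}$, so the Marcinkiewicz–Zygmund inequality in Hilbert space gives $\mathbb E\|V-n\theta\|^P\le C(nd)^{P/2}$. Also
$$\|\operatorname{dir}(v)-\theta\|\le2\|v-\lambda\theta\|/\lambda\qquad\text{for all }\lambda>0.\tag{3}$$
Thus $\mathbb E\|\hat\theta-\theta\|^P\le C(d/n)^{P/2}$.

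It suffices to construct a stable $\theta_0$ with
$$\mathbb E\|\theta_0-\theta\|^P\le C\bar r^P.\tag{4}$$
Certification then follows by post-processing, as in Section 2. Lemma 3, the bound $\|f_{\hat\theta}-f_\theta\|\le\|\hat\theta-\theta\|$ and (1) give
$$R(A)\le C\big(\Omega_j(\bar r)+d/n\big)\le C'\big(\Omega_j(r)+d/n\big).$$
No independence between $\theta_0$ and $\hat\theta$ is needed.

We use the Gaussian mechanism in the following form (Dwork and Roth, 2014, Theorem 3.22). For $\epsilon'<1$, noise with standard deviation greater than $\Delta'\sqrt{2\log(1.25/\delta')}/\epsilon'$ makes vectors at distance at most $\Delta'$ $(\epsilon',\delta')$-indistinguishable.

*Part (i).* Clip each $v_i$ to norm $C_0\sqrt d$. The law of the clipped vector is invariant under orthogonal maps fixing $\theta$, so its mean is $\lambda\theta$ for some $\lambda$. By the Cauchy–Schwarz and Markov inequalities,
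$$|\lambda-1|\le\mathbb E\big[|\theta^\top v_i|\,\mathbf 1\{\|v_i\|>C_0\sqrt d\}\big]\le C/C_0.$$
Choose $C_0$ so that $\lambda\ge1/2$.

Adding Gaussian noise of standard deviation $CT\sqrt{dL}/\epsilon$ to the clipped sum gives the required DP guarantee. Let $\theta_0$ be the direction of the result. The same moment inequality, Gaussian moments and (3) give (4).

*Part (ii): stability.* We use only two properties of Algorithm 1:

(a) $|\operatorname{def}(\mathcal D)-\operatorname{def}(\mathcal D\setminus S)|\le|S|$;

(b) $G(\mathcal D)$ is a good subset of $\mathcal D$ that omits at most $2\operatorname{def}(\mathcal D)$ records.

Property (a) holds because subsets of good datasets are good, and (b) is immediate. Fix $\mathcal D'=\mathcal D\setminus S$ with $|S|\le T$.

If both defects are at least $2t_0$, both runs output $e_1$ with probability at least $1-\delta$, which proves stability for this pair.

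Otherwise both defects are below $2t_0+T$. By (b), each of $G(\mathcal D)\setminus G(\mathcal D')$ and $G(\mathcal D')\setminus G(\mathcal D)$ has at most $4t_0+3T=t$ records, and each lies inside a good dataset. The sums in line 2 therefore differ by at most $2\Delta$, so their noisy versions are $(\epsilon/2,\delta)$-indistinguishable. By (a), the tests in line 1 are $(\epsilon/2,0)$-indistinguishable. Composition proves stability.

*Part (ii): accuracy.* A standard Gaussian $s\times d$ matrix has operator norm above $\sqrt d+\sqrt s+z$ with probability at most $e^{-z^2/2}$. There are at most $(n+1)^t$ subsets of at most $t$ records. So, with probability at least $1-n^{-P/2}$:

- every such subset has an input matrix of norm at most $\sqrt d+C\sqrt{tL}$;
- every label satisfies $|y_i|\le C\sqrt L$.

On this event, the sample is good for
$$\Delta=C\big(\sqrt{tdL}+tL\big).$$
A good sample fails the test with probability at most $n^{-P/2}$. Since $\bar r\ge n^{-1/2}$, these two failure events contribute at most $C\bar r^P$ to (4).

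Outside them, $\theta_0=\operatorname{dir}(V+b)$. Since $t\le CTL/\epsilon$,
$$\frac{\sigma\sqrt d}n\le C\left(\frac{L^{3/2}d\sqrt T}{n\epsilon^{3/2}}+\frac{L^{5/2}T\sqrt d}{n\epsilon^2}\right)\le Cr.$$
With (3), this proves (4).

*Part (iii).* We redefine $G$ and the defect. Call a record *long* if $\|v_i\|^2>C_0dL^2$. Form a graph on the other records, joining two of them when $|v_i^\top v_{i'}|>C_0\sqrt d\,L^2$. Compute a maximum matching, which takes polynomial time.

Let $\operatorname{def}(\mathcal D)$ be the number of long records plus the size of the matching. Let $G(\mathcal D)$ consist of the records that are neither long nor matched.

Deleting one record changes this defect by at most one, so (a) holds. The set $G(\mathcal D)$ spans no edge. Expanding the squared norm of a sum therefore shows that (b) holds with
$$\Delta^2=C_0L^2\big(td+t^2\sqrt d\big).$$
Stability follows as in part (ii).

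With probability at least $1-n^{-P/2}$, all records satisfy $|y_i|\le C\sqrt L$ and $\|x_i\|^2\le CdL$, and all distinct pairs satisfy $|x_i^\top x_{i'}|\le C\sqrt d\,L$. For large $C_0$, the defect is then zero. Finally,
$$\frac{\sigma\sqrt d}n\le C\left(\frac{L^2d\sqrt T}{n\epsilon^{3/2}}+\frac{L^{5/2}Td^{3/4}}{n\epsilon^2}\right)\le Cr,$$
and (4) follows as before. ∎

**Proof of Corollary 2.** The head is a function of $\Phi$ and the current dataset, so certification follows from stability.

For accuracy we use Theorem 11.3 of Györfi et al. (2002). Suppose the noise variance is at most 1 and the regression function is bounded by $\Gamma\ge1$. The theorem states that least squares on $N$ samples over a $k$-dimensional space, clipped at $\pm\Gamma$, has expected squared error at most $O(\Gamma^2k(1+\log N)/N)$ plus eight times the squared approximation error of the space.

Let $E=\{|\theta^\top x|\le\sqrt{6\log n}\}$, so that $P(E^c)\le2n^{-3}$. On $E$, we have $|f_\theta|\le\Gamma:=|\varphi(0)|+\sqrt{6\log n}$. Condition on $\Phi$ and on all even-indexed inputs lying in $E$, and apply the cited theorem to the conditional distribution.

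Conditioning on $E$ at most doubles the squared approximation error, whose expectation is $O(\Omega_j(r)+d/n)$ by Theorem 2. Because predictions are clipped, training or test inputs outside $E$ add only $O(1/n)$ to the risk. ∎
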